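# Moving Target Monte Carlo for Concentrated Posteriors: Logarithmically or Exponentially Many Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Moving Target Monte Carlo (MTMC) takes its Metropolis decisions with a nearest neighbour approximation of the posterior, and evaluates the posterior only at accepted points. We determine how many evaluations it needs for a posterior proportional to $e^{-\beta V}$ as $\beta$ grows. The dimension $d$ is fixed, and so is the proposal density, which is symmetric, positive and Lipschitz. Let $V$ be a Morse function on the torus with a unique global minimum. Metropolis-Hastings then needs of order $\beta^{d/2}$ evaluations. If the starting point is better than every non-global local minimum, MTMC reaches any fixed accuracy with $O(\log\beta)$ evaluations, without tuning, derivatives or forced exploration. If it is worse than one of them, MTMC is trapped for $e^{c\beta}$ evaluations with probability bounded away from zero. The upper bound is uniform over a class of potentials on which no sampler can improve the order $\log\beta$. It comes with a non-asymptotic error estimate whose constant does not depend on $\beta$.

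## 1 Introduction

We study sampling from an expensive posterior $p\propto e^{-\beta V}$ when the data are informative. The parameter $\beta$ is then large, and the posterior occupies a region of width $\beta^{-1/2}$ at an unknown location. Metropolis-Hastings (MH) with a fixed proposal spends almost all its evaluations on candidates that it rejects.

Ying, Mao and Mosegaard [1] introduced Moving Target Monte Carlo (MTMC) to remove this waste. A candidate is judged by an approximation $a_n$ of $p$, and $p$ is evaluated only after an acceptance. Their example of $a_n$ is the nearest neighbour interpolation of Sambridge [2]. They argue that the method saves evaluations and needs no prior knowledge of the target. Their analysis, however, assumes that $a_n\to p$ and does not count evaluations. For a concentrated posterior the difficulty lies in this assumption. The approximation is initially wrong by factors $e^{c\beta}$, and it learns only where it already accepts.

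Other surrogate methods protect themselves against such errors. Delayed acceptance adds an exact second stage [3, 4], and local approximation MCMC adds a refinement rule [5, 6]; see [7] for a survey. Their convergence theory concerns a fixed target. Nearest neighbour rejection sampling [8] uses a known Hölder constant, and its bounds grow with $1/\min p$, which here is exponential in $\beta$.

Concentrated targets can be handled by methods designed for them. Examples are proposals built from the mode and its Hessian [9] and temperature ladders [10]. Logarithmic query bounds are known for log-concave targets in fixed dimension [11], while for general smooth potentials the worst-case cost is polynomial in $\beta$ [12]. We know of no earlier logarithmic guarantee for a chain that simply trusts a surrogate built from its own accepted points.

In this paper we prove one for the unmodified algorithm, in fixed dimension and with a fixed symmetric, positive, Lipschitz proposal. Suppose that $V$ is smooth, that it has a unique non-degenerate mode, and that up to a level above the best initial point its other critical points are non-degenerate saddles or maxima. Definition 2.1 gives the precise conditions. Then the average over the second half of a run with $2m$ evaluations has expected error at most
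$$C\Big(\frac{\log\beta}{m}+m^{-\gamma}+\beta^{-A}\Big).$$
Here $A$ is arbitrary, and $\gamma\le1/2$ is any number below $1/d$ for bounded test functions, or below $2/d$ for Lipschitz ones (Theorem 5.1). Thus $\log\beta$ evaluations replace the $\beta^{d/2}$ of MH.

The order $\log\beta$ is optimal among all samplers (Theorem 5.4). The condition on the initial point is sharp for Morse functions: a single starting point above a spurious local minimum makes the cost exponential (Theorem 5.5).

Section 2 describes the targets and recalls the cost of MH. Section 3 describes MTMC. In Section 4 we prove that the chain finds the mode, using Voronoi geometry in Subsection 4.1 and a drift argument in Subsection 4.2. Section 5 contains the error bound, the lower bounds and the case of a spurious mode.

## 2 Concentrated Posteriors and Metropolis-Hastings

### 2.1 Bayesian Inference with Informative Data

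The model space $\mathcal H$ is either a compact convex subset of $\mathbb R^d$ with non-empty interior, or the torus $\mathbb R^d/\mathbb Z^d$. On the torus, functions and point sets are identified with their periodic lifts, and segments are shortest ones. The posterior is
$$p(x)\propto e^{-\beta V(x)},\qquad \beta\ge2,\qquad \min V=0 .$$
For a uniform prior and Gaussian noise of variance $1/\beta$, the potential $V$ is half the squared misfit, up to an additive constant. An evaluation returns $p(x)$ up to an unknown constant factor.

*Notation.* We write $\sigma=\beta^{-1/2}$. The set $B(x,r)$ is the closed ball in $\mathcal H$, $|E|$ is the volume of $E$, and $\|\cdot\|$ is the total variation distance. For bounded $r$, the volume $|B(x,r)|$ is comparable to $r^d$.

**Definition 2.1.** The potential $V$ is *admissible below* $t_1>0$ if there are constants $L,\mu,r_0>0$ and a finite set $Z$ of critical points, containing the minimiser $x^*$, with the following properties.

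1. The balls $B(z,r_0)$, $z\in Z$, are disjoint Euclidean balls contained in $\mathcal H$.
2. The gradient $\nabla V$ is $L$-Lipschitz, $V(x)\ge\mu|x-x^*|^2$ on $\mathcal H$, and $V$ is convex on $B(x^*,r_0)$.
3. If $V(x)<t_1$, then $|\nabla V(x)|\ge\mu\operatorname{dist}(x,Z)$ and $x-\nabla V(x)/L\in\mathcal H$. The only local minimiser in $\{V<t_1\}$ is $x^*$.
4. For each $z\in Z\setminus\{x^*\}$ there is a unit vector $e$ such that $V(x+se)\le V(x)+s\langle\nabla V(x),e\rangle-\mu s^2$ whenever $x,x+se\in B(z,r_0)$.

Condition 4 is a form of the strict saddle property of [13]. There are two main examples.

- A strongly convex $V$ with Lipschitz gradient and interior minimiser is admissible below $\min_{\partial\mathcal H}V$, because $V$ does not increase along a gradient step. If gradient steps never leave $\mathcal H$, it is admissible below every level.
- Let $V$ be a $C^2$ Morse function on the torus with a unique global minimiser. Let $v_2$ be its least value at any other local minimiser, with $v_2=\infty$ if there is none. Then $V$ is admissible below every $t_1<v_2$. Take for $Z$ the critical points in $\{V\le t_1\}$, and use non-degeneracy near $Z$ and compactness elsewhere.

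We place $x^*$ at the origin. Then $\mu|x|^2\le V(x)\le L|x|^2/2$.

### 2.2 Metropolis-Hastings (MH)

We fix a symmetric Lipschitz proposal density $q$ on $\mathcal H\times\mathcal H$ with $0<q_-\le q\le q_+$ and $\int q(x,y)\,dy\le1$. Missing mass counts as rejection. The uniform proposal and a Gaussian random walk of any fixed step size are examples. MH accepts a move from $x$ to $y$ with probability
$$F(x,y)=\exp\big(-\beta(V(y)-V(x))_+\big).$$
For admissible $V$, its kernel satisfies $P(x,dy)\ge q_-e^{-\beta V(y)}dy$, a measure of mass at least $c\sigma^d$. Doeblin's bound [14] therefore gives
$$\|P^n(x,\cdot)-p\|\le(1-c\sigma^d)^n. \tag{2.1}$$
Conversely, $B(0,K\sigma)$ has posterior mass at least $3/4$ for a large constant $K$, and each proposal hits it with probability at most $C\sigma^d$. From a fixed start other than the mode, MH thus needs of order $\beta^{d/2}$ evaluations.

## 3 Moving Target Monte Carlo (MTMC)

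### 3.1 Description of the method

The *design* is the set of evaluated points. The initial design $S_0$ is any finite set containing the starting point $x_0$. In [1] it is $\{x_0\}$.

**Algorithm** (MTMC with nearest neighbour approximation [1]). From the current state $x$, repeat:

1. Propose $y\sim q(x,\cdot)$ and find the design point $z$ nearest to $y$.
2. With probability $\min(1,p(z)/p(x))$, move to $y$, evaluate $p(y)$ and add $y$ to the design. Otherwise stay at $x$.

### 3.2 The Chain of Accepted Points

Since only acceptances cost evaluations, we work with the accepted points and their holding times, as in [15]. Let $Y_0=x_0,Y_1,Y_2,\dots$ be the accepted points, and let $S_k=S_0\cup\{Y_1,\dots,Y_k\}$. *Step* $k$ is the move from $Y_k$ to $Y_{k+1}$.

*Notation.* We write $\mathbf P_k$ and $\mathbf E_k$ for conditioning on $Y_0,\dots,Y_k$. The point of $S_k$ nearest to $y$ is $\pi_ky$, with ties broken measurably, and $h_k(y)=|y-\pi_ky|$. Put
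$$F_k=F(Y_k,\cdot),\qquad \alpha_k=F_k\circ\pi_k,\qquad W_k=\int q(Y_k,y)\alpha_k(y)\,dy .$$

Under $\mathbf P_k$, the point $Y_{k+1}$ has density $q(Y_k,\cdot)\alpha_k/W_k$. Let $G_k$ be the number of iterations spent at $Y_k$. Given all accepted points, the $G_k$ are independent and geometric with means $1/W_k$. We study
$$\hat f_m=\frac{\sum_{k=m}^{2m-1}G_kf(Y_k)}{\sum_{k=m}^{2m-1}G_k}.$$
This is the ordinary average of $f$ along the chain between the $m$-th and the $2m$-th acceptance. It uses fewer than $2m$ evaluations beyond $S_0$. We write $p_m$ for the law of a state chosen uniformly from this stretch, so that $p_m(f)=\mathbf E\hat f_m$.

## 4 Proof of Localisation

In this section and in Subsection 5.1 we assume:

> **(H)** $V$ is admissible below $t_1$, and $S_0$ contains a point $x^\circ$ with $V(x^\circ)\le t_0<t_1$.

Constants $c,C>0$ may depend on $\mathcal H,q,L,\mu,r_0,\#Z,t_0,t_1$ and on the exponents named in a statement. They do not depend on $\beta$, on the design, or on any other feature of $V$.

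We begin with the intuition. With exact acceptance probabilities, the next accepted point would be roughly uniform among the points better than the current one. The distance to the mode would then shrink by a constant factor per evaluation, as in pure adaptive search [16]. The approximation can spoil this in two ways. It can hide the mode behind the cells of poor points, which we treat in Subsection 4.1. It can also throw the chain far back through the large cell of a good point, which we treat in Subsection 4.2.

### 4.1 The Voronoi Geometry

Put
$$\rho(y)=\sigma+\operatorname{dist}(y,Z),\quad R(y)=\sqrt{\sigma^2+V(y)},\quad R_k=R(Y_k),\quad u_k=R_k^2/\sigma^2\ge1 .$$
We have $\rho\le CR$, $R\le C$, $|\{\rho\le r\}|\le Cr^d$ and $|\{R\le r\}|\le Cr^d$.

Let $\delta>0$ be small. It will be fixed in Theorem 4.6, and until then we mark any dependence on it by a subscript.

**Definition 4.1.** A point $y$ is *fresh* at step $k$ if $h_k(y)>\delta\rho(y)$. We write $\mathcal N_k$ for the set of fresh points and $\nu_k=\mathbf P_k(Y_{k+1}\in\mathcal N_k)$.

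Since $|\nabla V|\le L\rho$,
$$|V(y')-V(y)|\le L|y'-y|\big(\rho(y)+|y'-y|\big). \tag{4.1}$$
For $\delta$ small it follows that
$$|R(\pi_ky)^2-R(y)^2|\le C\delta R(y)^2\le R(y)^2/8\qquad(y\notin\mathcal N_k). \tag{4.2}$$
If $|y-Y_k|\le\sigma^2/R_k$, then $|\pi_ky-Y_k|\le2\sigma^2/R_k$, and (4.1) gives $\alpha_k(y)\ge c$. Hence
$$W_k\ge cR_k^du_k^{-d}. \tag{4.3}$$

The first lemma is a packing argument of the kind used for nearest neighbour rules in [17].

**Lemma 4.2.** At most $C_\delta\log\beta$ indices $k$ satisfy $Y_{k+1}\in\mathcal N_k$. In particular, $\mathbf E\sum_k\nu_k\le C_\delta\log\beta$.

*Proof.* The region $\{2^j\sigma\le\rho<2^{j+1}\sigma\}$ lies in $\#Z$ balls of radius $2^{j+1}\sigma$. Fresh accepted points in it are more than $\delta2^j\sigma$ apart, so there are at most $C_\delta$ of them. There are at most $C\log\beta$ non-empty regions. ∎

In the next two lemmas we drop the index $k$, and we put $U_t=\{y:V(\pi y)\le t\}$. The first says that $U_t$ is stable under a kind of gradient step, although the algorithm sees no gradient.

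**Lemma 4.3.** Let $t<t_1$. For $y\in U_t$ with a unique nearest design point $z$, define
$$Ty=\tfrac12(y+z)-\tfrac1{2L}\nabla V(z).$$
Then $T$ is injective, takes values in $U_t$, and multiplies volumes by $2^{-d}$.

*Proof.* The point $Ty$ is the midpoint of $y$ and $z-\nabla V(z)/L$, so it lies in $\mathcal H$. Let $w$ be a design point. From $|y-z|\le|y-w|$ we get $\langle w-z,y-z\rangle\le\frac12|w-z|^2$. Therefore
$$\begin{aligned}|Ty-w|^2-|Ty-z|^2&=|w-z|^2-\langle w-z,y-z\rangle+\tfrac1L\langle w-z,\nabla V(z)\rangle\\&\ge\tfrac12|w-z|^2+\tfrac1L\langle w-z,\nabla V(z)\rangle\ \ge\ \tfrac1L\big(V(w)-V(z)\big).\end{aligned}$$
Every design point nearest to $Ty$ thus has $V(w)\le V(z)\le t$.

On each cell, $T$ is affine with linear part $\frac12I$. Suppose that $Ty=Ty'$, where $y$ and $y'$ have distinct unique nearest points $z$ and $z'$. Then
$$\langle y-y',z-z'\rangle=-|z-z'|^2+\tfrac1L\langle\nabla V(z)-\nabla V(z'),z-z'\rangle\le0 .$$
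Adding $|y-z|^2<|y-z'|^2$ and $|y'-z'|^2<|y'-z|^2$ shows that the left side is positive. This contradiction proves injectivity, and the statement on volumes follows. ∎

**Lemma 4.4.** For small $\delta$ there is $c_\delta>0$ with the following property. Let $t\ge\min_SV$ and $t'=t+\sigma^2$. If $|U_{t'}\cap\mathcal N|\le c_\delta|U_t|$, then $h(0)\le C\delta\sqrt{t'}$.

*Proof.* **Claim 1.** There are a point $w$ and a number $\rho_0\in\{\rho(w),1\}$ such that
$$V(w)<t_1,\qquad V(w)\le t'-c\rho_0^2,\qquad h(w)\le\delta\rho_0,\qquad\rho_0^d\ge c|U_t| .$$

If $t'>t_1$, take $w=x^\circ$ and $\rho_0=1$. Otherwise Lemma 4.3 applies. The points $y\in U_t$ for which $y$ or $Ty$ is fresh have volume at most $(1+2^d)|U_t\cap\mathcal N|$. This is at most $|U_t|/2$ if $c_\delta$ is small. So there is $y\in U_t$ with $\rho(y)^d\ge c|U_t|$ such that neither $y$ nor $w=Ty$ is fresh.

Let $z=\pi y$. Then $\rho(y)\le2\rho(z)$ and $|y-z|\le2\delta\rho(z)$. Hence $|w-z|\le\frac34\rho(z)$, and $\rho(z)/4\le\rho(w)\le2\rho(z)$. Moreover,
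$$V(w)\le V(z)+\langle\nabla V(z),w-z\rangle+\tfrac L2|w-z|^2\le t'-\sigma^2-\tfrac3{8L}|\nabla V(z)|^2+C\delta\rho(z)^2 .$$
By condition 3 of Definition 2.1, this is at most $t'-c\rho(w)^2$ for small $\delta$. Claim 1 follows with $\rho_0=\rho(w)$.

**Claim 2.** Put $\varrho=\max(\rho,\rho_0)$. There is a path from $w$ to $0$ along which $V\le t'-c\varrho^2$.

For $0<s\le t_1$, the relatively open set $\{V<s\}$ is path-connected. Indeed, the minimum of $V$ on the closure of a component is attained in that component, at a local minimiser, which must be $0$. So any point with $V<t_1$ and $V\le t'-c$ can be joined to $0$ within $\{V\le t'-c/2\}$. Since $\varrho\le C$, this settles the case $\rho_0\ge\min(1,r_0/2)$.

Otherwise $\rho_0=\rho(w)$, and $w\in B(z,r_0/2)$ for some $z\in Z$. If $z=0$, use the segment from $w$ to $0$, on which $V\le V(w)$ and $\varrho=\rho_0$.

If $z\ne0$, take $e$ from condition 4, with its sign chosen so that $\langle\nabla V(w),e\rangle\le0$. For $0\le s\le r_0/2$,
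$$V(w+se)\le V(w)-\mu s^2\le t'-c\rho_0^2-\mu s^2,\qquad\varrho(w+se)\le\rho_0+s .$$
Follow this segment, and continue from its end by the connectedness argument. This proves Claim 2.

At $w$ we have $h\le\delta\varrho$. Suppose that $h(y)=2\delta\varrho(y)$ at some point $y$ of the path, and let $y'\in B(y,\delta\varrho(y)/2)$. Then $h(y')\ge\frac32\delta\varrho(y)>\delta\rho(y')$, so $y'$ is fresh. Also $|\pi y'-y|\le3\delta\varrho(y)$, so (4.1) and Claim 2 give $V(\pi y')\le t'$ for small $\delta$. Hence
$$|U_{t'}\cap\mathcal N|\ge c\delta^d\rho_0^d\ge c\delta^d|U_t|,$$
which contradicts the hypothesis if $c_\delta$ is small.

By continuity, $h(0)<2\delta\max(\sigma,\rho_0)$. Since $\sigma^2\le t'$ and $c\rho_0^2\le t'$, the result follows. ∎

Fix $\theta\in(0,1]$ with $\frac L2(5\theta)^2\le1$. Call step $k$ *anchored* if $h_k(0)\le\theta R_k$. At an anchored step, every $y\in B(0,2\theta R_k)$ has $|\pi_ky|\le5\theta R_k$, and so $V(\pi_ky)\le V(Y_k)+\sigma^2$. Thus
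$$\alpha_k\ge e^{-1}\text{ on }B(0,2\theta R_k),\qquad W_k\ge cR_k^d\qquad(k\text{ anchored}). \tag{4.4}$$
Call a scale $r$ *covered* at step $k$ if $h_k\le\theta r/2$ on $B(0,\theta r)$.

**Proposition 4.5.** For small $\delta$ there is $\nu^*_\delta>0$ with the following property. If $\nu_k\le\nu^*_\delta$, then step $k$ is anchored, $W_k\le CR_k^d$, and all scales in $[R_k/2,R_k]$ are covered.

We call such steps *regular*. By Lemma 4.2, the expected number of irregular steps is at most $C_\delta\log\beta$.

*Proof.* Put $U(s)=U_{V(Y_k)+s\sigma^2}$, so that $\alpha_k=\int_0^\infty e^{-s}1_{U(s)}\,ds$. By (4.2),
$$|U(s)\setminus\mathcal N_k|\le CR_k^d(1+s)^{d/2}. \tag{4.5}$$
Hence $(1-\nu_k)W_k\le CR_k^d$, which gives the bound on $W_k$.

Let $I=\int\alpha_k$. By (4.3) and (4.5), there is a constant $M$, independent of $\delta$, with
$$\int_{Mu_k}^\infty e^{-s}|U(s)\setminus\mathcal N_k|\,ds\le CR_k^de^{-Mu_k/2}\le I/4 .$$
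Also $\int_{\mathcal N_k}\alpha_k\le C\nu_kI\le I/4$ for small $\nu_k$. Therefore
$$\int_0^{Mu_k}e^{-s}|U(s)|\,ds\ge I/2,\qquad\int_0^{Mu_k}e^{-s}|U(s+1)\cap\mathcal N_k|\,ds\le C\nu_kI .$$
So some $s\le Mu_k$ satisfies $|U(s+1)\cap\mathcal N_k|\le C\nu_k|U(s)|$. If $\nu^*_\delta$ is small, Lemma 4.4 gives $h_k(0)\le C\delta\sqrt{1+M}\,R_k$. For small $\delta$, the step is therefore anchored.

Suppose that some $r\in[R_k/2,R_k]$ is not covered. Then $B(0,2\theta R_k)$ contains a ball of radius $\theta r/4$ on which $h_k>\theta R_k/8$. There $\rho\le3R_k$, so this ball is fresh if $\delta<\theta/24$. By (4.4) and the bound on $W_k$, we get $\nu_k\ge c$. This is excluded for small $\nu^*_\delta$. ∎

### 4.2 The Proof

Each of the $O(\log\beta)$ fresh points might throw the chain back by $\log\beta$ scales, which would suggest a cost of $\log^2\beta$. However, a long jump within one Voronoi cell crosses mainly uncovered scales. We exploit this with a Lyapunov function that gives these scales a small negative weight.

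Let $N(n,K)$ be the number of steps $k<n$ that are irregular or have $R_k>K\sigma$.

**Theorem 4.6.** Assume (H). For every $\kappa\ge1$, one can fix $\delta$ and a constant $K_1$ such that, for all $n,K\ge1$,
$$\mathbf EN(n,K)\le C(\log\beta+nK^{-\kappa}),\qquad\mathbf P\big(N(n,K_1)>n/4\big)\le\frac{C\log\beta}n .$$

*Proof.* Let $\varepsilon\in(0,1/2)$. Define $\omega(r)=\min\{1,(r/K\sigma)^\kappa\}$ and
$$\phi_k(r)=1\{r\text{ covered at step }k\}-\varepsilon1\{h_k(0)\le\theta r\},\qquad\Phi_k(r)=\int_\sigma^r\omega(s)\phi_k(s)\frac{ds}s .$$
Let $\Delta_k=\Phi_k(R_{k+1})-\Phi_k(R_k)$. Both indicators increase with $k$, so $\sum_k|\phi_{k+1}(r)-\phi_k(r)|\le2$. Telescoping gives
$$\sum_{k<n}\Delta_k\ge-C\log\beta. \tag{4.6}$$

Write $y=Y_{k+1}$, $z=\pi_ky$, $\lambda=R(z)/R_k$ and $\lambda'=R(y)/R_k$. Let $\mathcal T_k$ be the event that $\lambda>1+\delta$ and $\lambda'\le2\lambda^{1+1/\varepsilon}$.

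**Claim.** With constants independent of $\delta$, $\varepsilon$ and $K$, we have $\Delta_k\le C1\{y\in\mathcal N_k\}+\omega(R_k)\xi_k$, where
$$\xi_k=C\delta+C\lambda^{\kappa+1}1_{\mathcal T_k}+\varepsilon1\{k\text{ anchored}\}\log_+(1/\lambda')-c\,1\{k\text{ regular},\ \lambda'\le\tfrac12\}.$$

We use that $\omega$ increases and that $\omega(tr)\le t^\kappa\omega(r)$ for $t\ge1$. There are three cases.

1. Let $\lambda'<1$. The second indicator in $\phi_k$ vanishes below $R_k$ unless the step is anchored, which gives the third term of $\xi_k$. At a regular step the scales in $[R_k/2,R_k]$ are covered, which gives the fourth.

2. Let $\lambda'\ge1$ and $y\notin\mathcal N_k$. Then $\Delta_k\le\omega(R_k)\lambda'^\kappa\log\lambda'$, and $\lambda'\le(1+C\delta)\lambda\le2\lambda$ by (4.2). This gives the first term if $\lambda\le1+\delta$, and the second otherwise.

3. Let $\lambda'\ge1$ and $y\in\mathcal N_k$. For $CR(z)\le r\le R(y)/2$ we have $|z|<\theta r/2$ and $|y|\ge\theta r$. The segment from $z$ to $y$ then contains a point $y'$ with $|y'|=\theta r$, and $h_k(y')=|y'-z|>\theta r/2$. So $r$ is not covered, while $h_k(0)\le|z|\le\theta r$. Thus $\phi_k=-\varepsilon$ on $[R(z),R(y)]$, outside a set of bounded measure for $dr/r$. If $\lambda\le2$, this gives $\Delta_k\le C$. If $\lambda>2$, it gives
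$$\Delta_k\le C+\omega(R(z))\big(\log\lambda-\varepsilon\log_+(\lambda'/\lambda)\big).$$
Outside $\mathcal T_k$ the last term is negative. On $\mathcal T_k$ it is at most $\omega(R_k)\lambda^{\kappa+1}$.

This proves the claim. We now estimate the terms of $\xi_k$.

On $\mathcal T_k$ we have $\alpha_k(y)=e^{-(\lambda^2-1)u_k}$. Split the range of $\lambda$ at the points $\lambda_i=2^i(1+\delta)$. By (4.3) and the inequality $(\lambda_i^2-1)u_k\ge\frac12(\lambda_i^2-1)+\delta u_k$,
$$\mathbf E_k\big[\lambda^{2\kappa+2}1_{\mathcal T_k}\big]\le C_\varepsilon u_k^d\sum_{i\ge0}\lambda_i^{2\kappa+2+d(1+1/\varepsilon)}e^{-(\lambda_i^2-1)u_k}\le C_\varepsilon u_k^de^{-\delta u_k}.$$
At an anchored step, (4.4) gives $\mathbf P_k(\lambda'<e^{-v})\le Ce^{-dv}$. At a regular step with $R_k\ge4\sigma$, we have $R\le R_k/2$ on $B(0,\theta R_k)$. Then (4.4) and Proposition 4.5 give $\mathbf P_k(\lambda'\le\frac12)\ge c$.

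The constants in the last two bounds do not depend on $\delta$ or $\varepsilon$. We can therefore fix $\delta$ and $\varepsilon$ small, and then $K_0$ large, so that $\mathbf E_k\xi_k\le-c$ at regular steps with $R_k\ge K_0\sigma$. At all steps, $\mathbf E_k\xi_k^2\le C$. It follows that
$$\omega(R_k)\mathbf E_k\xi_k\le-c\,\omega(R_k)+C1\{k\text{ irregular}\}+CK^{-\kappa}.$$

Sum over $k<n$, and use (4.6), the claim and Lemma 4.2. Since $\omega(R_k)=1$ when $R_k>K\sigma$, we obtain
$$N(n,K)\le C\big(\log\beta+N_{\rm irr}+nK^{-\kappa}\big)+M_n .$$
Here $N_{\rm irr}$ is the total number of irregular steps, so $\mathbf EN_{\rm irr}\le C\log\beta$. The term $M_n$ is a constant multiple of the martingale $\sum_{k<n}\omega(R_k)(\xi_k-\mathbf E_k\xi_k)$, so $\mathbf EM_n=0$ and $\mathbf EM_n^2\le Cn$.

Taking expectations gives the first statement. For the second, choose $K_1$ with $CK_1^{-\kappa}\le1/12$. Then apply Markov's inequality to $\log\beta+N_{\rm irr}$ and Chebyshev's inequality to $M_n$. ∎

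## 5 Rate of Convergence

### 5.1 The Upper Bound

We now prove the main result. We compare MTMC with MH through the Poisson equation, as is usual for adaptive chains [18]. The gaps in the design near the mode have size about $m^{-1/d}$, relative to the width of the posterior. For Lipschitz test functions only their square matters, because $y-\pi_ky$ is the gradient of $h_k^2/2$. A related second-order effect for weighted Monte Carlo integration goes back to [19].

**Theorem 5.1.** Assume (H), and let $q$ be as in Subsection 2.2. Let $s\in\{1,2\}$, $A>0$ and $0<\gamma\le1/2$ with $\gamma<s/d$. There is a constant $C$ such that
$$\mathbf E\big|\hat f_m-p(f)\big|\le C\Big(\frac{\log\beta}m+m^{-\gamma}+\beta^{-A}\Big)$$
for all $\beta\ge2$ and $m\ge1$, and for all measurable $f$ with $|f|\le1$. If $s=2$, we require in addition that $f$ is $\sqrt\beta$-Lipschitz.

*Remark.* The case $s=1$ bounds $\|p_m-p\|$. For $s=2$ and $d\le3$ one may take $\gamma=1/2$, the rate of independent sampling. No Gaussian limit of the posterior is assumed.

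We prepare the proof with a change of units and two lemmas. Choose $\kappa\ge\max(1,4A)$ with
$$(5d+4)/\kappa<\min(1,s/d)-\gamma, \tag{5.1}$$
and apply Theorem 4.6. Because of the term $\beta^{-A}$, we may assume that $\beta$ exceeds a large constant. We also subtract $p(f)$ from $f$, so that $p(f)=0$ and $|f|\le2$.

*Notation.* In the rest of this subsection, lengths are measured in units of $\sigma$, and $V$ denotes the function $\beta V(\sigma\,\cdot)$. The constants $L$ and $\mu$ are unchanged, $R^2=1+V$, and $V$ is convex on $B(0,r_0\sqrt\beta)$. For $s=2$ the function $f$ is 1-Lipschitz. The values of $q$ are kept, and $W_k=\int q\alpha_k$ is computed in the new units. Thus $\sigma^dG_k$ has conditional mean $1/W_k$ and variance at most $1/W_k^2$.

Put
$$K=2\min(m,\beta^A)^{1/\kappa},\qquad\ell=1/K,\qquad J=\lceil2K^2\rceil,\qquad\mathcal L=\{V\le J+1\}.$$
The set $\mathcal L$ lies in $B(0,CK)$. Since $K\le2\beta^{1/4}$, it lies well inside the region of convexity. Near $\mathcal L$ we have $|\nabla V|\le CK$, so a displacement of at most $3\ell$ changes $V$ by at most $C$.

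Let $\mathcal A$ be the event that $R_k\le K_1$ for some $k\le m$. On $\mathcal A$ we have $h_k(0)\le C$ for $k\ge m$, and hence
$$\alpha_k\ge c\text{ on }B(0,1),\qquad W_k\ge c\qquad(k\ge m). \tag{5.2}$$
On $\mathcal A$, let $\mathcal G$ be the set of regular steps $k\in[m,2m)$ with $R_k\le K$. Outside $\mathcal A$, let $\mathcal G$ be empty. For $k\in\mathcal G$ we have $W_k\le CK^d$. For $0\le j\le J$, put
$$H_{kj}=\sup_{V\le j+1}h_k,\qquad F_{kj}=e^{-(j-V(Y_k))_+}.$$

Finally, let $\nu_k'$ be the $\mathbf P_k$-probability that $Y_{k+1}$ lies within distance $\ell$ of $\mathcal L$ and satisfies $h_k(Y_{k+1})\ge\ell/2$. By packing,
$$\mathbf E\sum_k\nu_k'\le CK^{2d}. \tag{5.3}$$

**Lemma 5.2.** For $0\le j\le J$,
$$\mathbf E\sum_{k\in\mathcal G}F_{kj}\min(H_{kj},\ell)^s\le CK^{3d}\log^2(2m)\max(1,m^{1-s/d}).$$

*Proof.* We first show that, for $0<\eta\le\ell$,
$$\mathbf E\sum_{k\in\mathcal G}F_{kj}1\{H_{kj}>\eta\}\le CK^{3d}\eta^{-d}\log(2/\eta). \tag{5.4}$$

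Let $k\in\mathcal G$ and $H_{kj}>\ell$. If $h_k(0)>\ell$, put $y=0$. Otherwise choose $y$ in the convex set $\{V\le j+1\}$ with $h_k(y)=\ell$. On $B(y,\ell/2)$ we then have $h_k\ge\ell/2$ and $\alpha_k\ge cF_{kj}$. In the first case the bound on $\alpha_k$ follows from (5.2). In the second, the nearest design points lie within $2\ell$ of $y$. Hence $\nu_k'\ge cK^{-2d}F_{kj}$. By (5.3), these steps contribute at most $CK^{4d}\le CK^{3d}\eta^{-d}$ to (5.4).

For the remaining steps, cover $\{V\le j+1\}$ by $n\le(CK/\eta)^d$ balls $B_i$ of radius $\eta/2$ centred in that set. The same estimate of $\alpha_k$ gives
$$\mathbf P_k(Y_{k+1}\in B_i)\ge\lambda_k:=c\,\eta^dK^{-d}F_{kj}1\{k\in\mathcal G,\ H_{kj}\le\ell\}.$$
Let $\tau_i$ be the first $k\ge m$ with $Y_{k+1}\in B_i$. The process $1\{\tau_i\ge l\}\exp(\sum_{k<l}\lambda_k)$, $l\ge m$, is a supermartingale starting from 1. Therefore $\mathbf P(\sum_{k<\tau_i}\lambda_k>v)\le e^{-v}$, and a union bound gives
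$$\mathbf E\max_i\sum_{k\le\tau_i}\lambda_k\le2+\log n.$$
For $k>\max_i\tau_i$ we have $H_{kj}\le\eta$. This proves (5.4).

Now multiply (5.4) by $s\eta^{s-1}$ and integrate over $m^{-1/d}\le\eta\le\ell$. Smaller values of $\eta$ contribute at most $m\cdot m^{-s/d}$. ∎

By (2.1), the function $g=\sigma^d\sum_{n\ge0}P^nf$ satisfies $|g|\le C$ and
$$f(x)=\int q(x,y)F(x,y)\big(g(x)-g(y)\big)\,dy. \tag{5.5}$$
Put $\psi_k(y)=q(Y_k,y)(g(Y_k)-g(y))$ and $I_k=\int\psi_k\,(F_k-F_k\circ\pi_k)$. Then
$$\frac{f(Y_k)}{W_k}=g(Y_k)-\mathbf E_kg(Y_{k+1})+\frac{I_k}{W_k}. \tag{5.6}$$

**Lemma 5.3.** For $k\in\mathcal G$,
$$\frac{|I_k|}{W_k}\le CK^{2d+2}\sum_{j=0}^JF_{kj}\min(H_{kj},\ell)^s+CK^2\nu_k'+C\nu_k+Ce^{-cK^2}.$$

*Proof.* Let $\chi_j=(1-|V-j|)_+$. The sum $\sum_{j=0}^J\chi_j$ lies in $[0,1]$ and equals 1 on $\{V\le J\}$.

On $\{V>J\}$ we have $V(Y_k)\le V/2$, so $F_k\le e^{-V/2}$. At points of this set that are not fresh, (4.2) gives $\alpha_k\le e^{-V/4}$. The fresh points carry $\alpha_k$-mass at most $C\nu_kW_k$. So the part of $I_k/W_k$ with weight $1-\sum_j\chi_j$ is bounded by the last two terms.

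It remains to bound $I_{kj}=\int\chi_j\psi_k(F_k-F_k\circ\pi_k)$. Write $H=H_{kj}$. The support of $\chi_j$ has volume at most $CK^d$, and $F_k\le CF_{kj}$ within distance $\ell$ of it.

Suppose that $H>\ell$. Separating the points with $h_k\le\ell$ from the others gives
$$|I_{kj}|\le CK^dF_{kj}+C\nu_k'W_k.$$
This suffices, since $K^s\ell^s=1$.

Suppose that $H\le\ell$. On the support of $\chi_j$,
$$|F_k-F_k\circ\pi_k|\le CKF_{kj}H, \tag{5.7}$$
which proves the case $s=1$.

Let $s=2$. For $x\in\mathcal L$, the integral $\int q(x,y)F(x,y)\,dy$ lies between $c$ and $CK^d$. The logarithm of its integrand is $CK$-Lipschitz in $x$. Solving (5.5) for $g(x)$ shows that $g$, and hence $\psi_k$, is $CK^{d+1}$-Lipschitz on $\mathcal L$.

The function $F_k$ has a kink on $\Sigma=\{V=V(Y_k)\}$, which is the boundary of a convex subset of $B(0,CK)$. The $2H$-neighbourhood of $\Sigma$ therefore has volume at most $CK^{d-1}H$. Let $\zeta$ be a $(1/H)$-Lipschitz cut-off that vanishes within distance $H$ of $\Sigma$ and equals 1 beyond distance $2H$. By (5.7), the part of $I_{kj}$ with weight $1-\zeta$ is at most $CK^dF_{kj}H^2$.

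Where $\zeta\chi_j>0$, the segment from $y$ to $\pi_ky$ misses $\Sigma$. Hence
$$F_k(y)-F_k(\pi_ky)=\langle\nabla F_k(y),y-\pi_ky\rangle+O(K^2F_{kj}H^2).$$
The remainder contributes at most $CK^{d+2}F_{kj}H^2$. The field $v=\zeta\chi_j\psi_k\nabla F_k$ is Lipschitz with compact support, and $y-\pi_ky=\nabla(h_k^2/2)$ almost everywhere. Integration by parts gives
$$\Big|\int\langle v,y-\pi_ky\rangle\,dy\Big|=\frac12\Big|\int h_k^2\operatorname{div}v\Big|\le CK^{2d+2}F_{kj}H^2 .$$
In the last step, the factor $1/H$ from $\nabla\zeta$ is offset by the volume $CK^{d-1}H$ of its support. ∎

*Proof of Theorem 5.1.* By Theorem 4.6, we have $N(2m,K_1)\le m/2$ except with probability $C\log\beta/m$. In that case $\mathcal A$ holds, and at least $m/2$ steps in $[m,2m)$ have $W_k\le C$. By (5.2) and Chebyshev's inequality, $\sum_{k=m}^{2m-1}\sigma^dG_k\ge cm$ except with a further probability $C/m$. Thus
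$$\mathbf E|\hat f_m|\le\frac{C\log\beta}m+\frac Cm\,\mathbf E\Big[1_{\mathcal A}\Big|\sum_{k=m}^{2m-1}\sigma^dG_kf(Y_k)\Big|\Big].$$
By (5.6), the sum equals
$$\sum_k\Big(\sigma^dG_k-\frac1{W_k}\Big)f(Y_k)+\sum_k\big(g(Y_k)-\mathbf E_kg(Y_{k+1})\big)+\sum_k\frac{I_k}{W_k}.$$
On $\mathcal A$, given the accepted points, the first sum is centred and has variance at most $Cm$. The second is a bounded term plus a martingale with bounded increments. Together they contribute at most $C\sqrt m$.

On $\mathcal A$, (5.2) and (5.6) give $|I_k|/W_k\le C$. By Theorem 4.6, the steps outside $\mathcal G$ contribute at most $C(\log\beta+mK^{-\kappa})$ in expectation. By Lemmas 4.2, 5.2 and 5.3, together with (5.3), the steps in $\mathcal G$ contribute at most
$$CK^{5d+4}\log^2(2m)\max(1,m^{1-s/d})+C\log\beta+Cme^{-cK^2}.$$
The first term is at most $Cm^{1-\gamma}$ by (5.1). Finally, $e^{-cK^2}\le CK^{-\kappa}\le C(m^{-1}+\beta^{-A})$. Dividing by $m$ completes the proof. ∎

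### 5.2 Lower Bounds

The logarithm cannot be removed. The first part of the next theorem uses a nested construction of the type familiar from oracle lower bounds in optimisation [20].

**Theorem 5.4.**

(a) Let $\mathcal H=[-1,1]^d$ and let $\beta$ be large. There is a family of potentials satisfying (H) for every initial design, with parameters depending only on $d$, for which the following holds. Any randomised algorithm that makes at most $m$ evaluations, and whose output has law within distance $1/4$ of $p$ for every member of the family, has $m\ge c\log\beta$.

(b) For any potential with minimiser $0$ and any fixed $S_0\not\ni0$, MTMC satisfies $\mathbf P(h_m(0)\le\beta^{-1/4})\le Cm/\log\beta$ for large $\beta$.

*Proof.* (a) Let $\varphi$ be smooth, equal to $x_1$ on the ball of radius $1/2$, and zero outside the unit ball. Take a small constant $\epsilon$, radii $r_j=\epsilon^j/2$ and signs $s_j\in\{-1,1\}$. Let $n$ be the largest index with $r_n\ge\beta^{-1/4}$, so that $n\ge c\log\beta$. Put $c_0=0$, $c_{j+1}=c_j+2\epsilon r_js_je_1$ and $B_j=B(c_j,r_j)$. Define
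$$\tilde V(x)=\tfrac12|x|^2-2\epsilon\sum_{j<n}s_jr_j^2\,\varphi\big((x-c_j)/r_j\big),\qquad V=\tilde V-\min\tilde V .$$

The two possible positions of $B_{j+1}$ are disjoint subsets of $B(c_j,r_j/2)$. The Hessians of the terms in the sum are therefore supported on disjoint annuli. For small $\epsilon$ we get $\frac12I\le\nabla^2V\le\frac32I$, and the minimiser is $c_n$. Also $\nabla V(x)=x$ outside $B_0$, and $|\nabla V(x)-x|\le C\epsilon$ inside it. So $V$ is admissible below every level, with $L=2$, $\mu=1/4$ and $r_0=1/2$. For large $\beta$ we have $p(B_n)\ge3/4$.

Draw the signs uniformly, and let evaluations return $e^{-\beta\tilde V}$. When $x$ is evaluated, reveal in increasing order the signs $s_j$ with $j<n$ and $x\in B_j$. These determine $\tilde V(x)$, and the unrevealed signs remain uniform. When a new sign $s_j$ is drawn, the event $x\in B_{j+1}$ has probability at most $1/2$. So each evaluation reveals at most 2 new signs in expectation.

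Treat the output as one more evaluation. It lies in $B_n$ with probability at least $1/2$, and then all $n$ signs are revealed. Thus $n/2\le2(m+1)$.

(b) Let $\lambda\in(0,1)$ and $E=B(0,\lambda h_k(0))$. For $t\in[\frac12,1]$, the map $y\mapsto\pi_ky+t(y-\pi_ky)$ is injective outside a null set. It preserves $\alpha_k$, multiplies $h_k$ by $t$, and multiplies volumes by $t^d$. The image of $E$ therefore has probability at least $c\,\mathbf P_k(Y_{k+1}\in E)$.

On this image, $h_k/h_k(0)$ lies in $[t-\lambda,t+\lambda]$. The values $t=1-3i\lambda$ thus give at least $1/(6\lambda)$ disjoint images, and $\mathbf P_k(Y_{k+1}\in E)\le C\lambda$. Hence $\mathbf E\log(h_k(0)/h_{k+1}(0))\le C$. Sum over $k<m$ and apply Markov's inequality. ∎

### 5.3 The Case of a Spurious Mode

If the chain starts above a second local minimum, it can surround that minimum with evaluated points. Everything outside then inherits a poor value. In this subsection, constants may depend on $V$ and $x_0$.

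**Theorem 5.5.** Let $V$ be Lipschitz. Let $z$ be an interior local minimiser near which $V$ is strictly convex, and suppose that $0<V(z)<V(x_0)$. Run MTMC with $S_0=\{x_0\}$. Then there are a ball $B$ around $z$ and a constant $c>0$ such that, for large $\beta$,
$$p(B)\le e^{-c\beta},\qquad\mathbf P\big(Y_k\in B\text{ for all }1\le k\le e^{c\beta}\big)\ge c .$$

*Proof.* Let $\Lambda$ be the Lipschitz constant, and put $v=V-V(z)$. Choose $B=B(z,r)$ so that $V$ is strictly convex on $B$ and $|x_0-z|>3r$. The bound on $p(B)$ holds because $V\ge V(z)>0$ on $B$, while $\int e^{-\beta V}\ge c\beta^{-d}$.

Choose $b>0$ such that $v>6b$ at $x_0$ and on $B\setminus B(z,r/2)$. Put $O=B\cap\{v<b/2\}$ and $c_0=q_-|O|$. An integer $i_0\ge1$ will be chosen at the end, independently of $\varepsilon$. Take $\varepsilon<r/2$ with $i_0\Lambda\varepsilon\le b/2$.

We first build the trap. Choose small open balls $O_1,\dots,O_n\subset B$ such that $\sup_{O_i}V<\inf_{O_{i+1}}V$, and such that any choice of one point from each is an $\varepsilon$-net of $B$. This is possible because $V$ is not constant on any open subset of $B$. Put $O_{n+1}=O$.

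We have $\alpha_0=1$. If $Y_j\in O_j$ for $1\le j\le i\le n$, then $Y_i$ is the worst design point in $B$, and $x_0$ is not nearest to any point of $B$. So $\alpha_i=1$ on $B$. It follows that $Y_i\in O_i$ for all $i\le n+1$ with probability at least $\prod_iq_-|O_i|$, which does not depend on $\beta$. We condition on this event.

Let $\tau$ be the first $k>n$ with $Y_k\notin B$ or $v(Y_k)>5b$. For $n<k<\tau$ we have $h_k\le\varepsilon$ on $B$. The design point nearest to any $y\notin B$ is then either $x_0$ or within $\varepsilon$ of $\partial B$. In both cases $v(\pi_ky)>6b$.

Let $\Theta_k=(V(\pi_kY_{k+1})-V(Y_k))_+$. Then
$$\mathbf P_k(\Theta_k>t)\le e^{-\beta t}/W_k. \tag{5.8}$$
We have $W_k\ge c\beta^{-d}$, because $\alpha_k\ge c$ on $B(Y_k,1/\beta)$. So, except with probability $Cm\beta^de^{-\beta b/2}$, we have $\Theta_k\le b/2$ for all $n<k<m$. Assume this. For $n<k<\min(\tau,m)$ it follows that $Y_{k+1}\in B$ and
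$$v(Y_{k+1})-v(Y_k)\le\Theta_k+\Lambda h_k(Y_{k+1})\le b. \tag{5.9}$$

Call $k$ *high* if $n<k<\tau$ and $v(Y_k)>b$. At a high step, $\alpha_k=1$ on $O$. Hence $W_k\ge c_0$ and $\mathbf P_k(k+1\text{ is high})\le1-c_0$.

Suppose that $\tau\le m$, and let $l,\dots,\tau-1$ be the last maximal run of high steps. Then $v(Y_l)\le2b$ and $v(Y_\tau)>5b$. By (5.9), at least one of the following holds:
$$\text{(i)}\ \ \sum_{k=l}^{\tau-2}\Theta_k>b,\qquad\qquad\text{(ii)}\ \ \sum_{k=l}^{\tau-1}\Lambda h_k(Y_{k+1})>b .$$

For (i), choose $\lambda\in(0,1)$ with $\lambda/(1-\lambda)\le c_0^2$. At a high step, (5.8) gives $\mathbf E_k[e^{\lambda\beta\Theta_k}-1]\le c_0$. Therefore
$$\mathbf E_k\big[e^{\lambda\beta\Theta_k}1\{k+1\text{ high}\}\big]\le1.$$
For each fixed $l$, the running product of these factors is a supermartingale. The maximal inequality and a union bound over $l$ show that (i) has probability at most $me^{-\lambda\beta b}$.

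In (ii), the last $i_0$ terms add up to at most $b/2$. So for some $i>i_0$, the index $k=\tau-i\ge l$ satisfies $\Lambda h_k(Y_{k+1})>b/(2i^2)$, and the steps $k+1,\dots,k+i-1$ are high. By packing, at most $Ci^{2d}$ indices $k$ ever satisfy this inequality. After each of them, such a run of high steps has conditional probability at most $(1-c_0)^{i-2}$. Thus (ii) has probability at most
$$C\sum_{i>i_0}i^{2d}(1-c_0)^{i-2}.$$
We choose $i_0$ so that this is at most $1/4$.

For $m=\lceil e^{c\beta}\rceil$ with $c$ small, and for large $\beta$, we conclude that $\tau\le m$ has conditional probability at most $1/2$. ∎

We collect the results for Morse functions. Let $m_\beta(\epsilon)$ be the least $m$ with $\|p_m-p\|\le\epsilon$.

**Corollary 5.6.** Let $V$ be a $C^2$ Morse function on the torus with a unique global minimiser $x^*$, and let $v_2$ be as in Subsection 2.1. Let $S_0=\{x_0\}$ with $x_0\ne x^*$.

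1. If $V(x_0)<v_2$, then $m_\beta(\epsilon)=\Theta(\log\beta)$ as $\beta\to\infty$, for every fixed $\epsilon\in(0,1/2)$.
2. If $V(x_0)>v_2$, then there are $\epsilon,c>0$ such that $m_\beta(\epsilon)\ge e^{c\beta}$ for large $\beta$.
3. If $m$ independent uniform points are added to $S_0$, the bound of Theorem 5.1 holds for every $x_0$.

*Proof.* Part 1 follows from Theorems 5.1 and 5.4(b), since $p(B(0,\beta^{-1/4}))\to1$. Part 2 follows from Theorem 5.5. For part 3, fix $0<t_0<t_1<v_2$. Condition (H) then fails with probability at most $(1-|\{V\le t_0\}|)^m\le C/m$. ∎

## 6 Discussion

The saving that Ying, Mao and Mosegaard [1] hoped for is real. Under (H), and with the same proposal, nearest neighbour MTMC replaces the $\beta^{d/2}$ evaluations of MH by $O(\log\beta)$, the best possible order. It does so without being told the location, width or shape of the posterior. Their closing warning that there is no free lunch also takes a precise form: one spurious local minimum below the starting point makes MTMC exponentially worse than MH. For Morse potentials with a unique global minimum, a pilot design removes this failure.

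The results have limits. They count evaluations only. The run in Theorem 5.1 typically makes at least of order $m\beta^{d/2}$ iterations, each with a nearest neighbour search, so the gain matters when evaluations dominate the cost. Our constants grow at least exponentially with $d$. We have not shown that the exponents $1/d$ and $2/d$ are sharp. The borderline case $V(x_0)=v_2$, several modes of equal height, and posteriors concentrated near a manifold are not treated.
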